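# A sharp limit on the decrease of the barrier parameter in a scaled barrier trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ACBTR algorithm of El-Sobky, Ashry and Abo-Elnaga for nonlinear bilevel programming divides its barrier parameter $s_k$ by ten after every accepted step. We determine exactly which prescribed nonincreasing sequences $s_k\to0$ give global convergence for a variant of this iteration with linear equality constraints and bounds. The variant replaces damping by a bound on the $\ell_q$ norm of the relative step, solves its subproblems exactly, and uses bounded, uniformly positive definite Hessian approximations. For $1<q<\infty$, every bounded run on every primal nondegenerate $C^2$ problem has a Karush-Kuhn-Tucker (KKT) accumulation point if and only if $\sum s_k^{2/(q+1)}=\infty$. The critical rate for the Dikin ellipsoid is therefore $k^{-3/2}$. For $q=\infty$ the condition is $\sum 1/\ln^2(2+1/s_k)=\infty$. Whenever the series converges, we construct a bound-constrained problem in at most 14 variables and a bounded run with no KKT accumulation point. For geometric sequences the objective can be taken $C^\infty$. A separate example shows that ACBTR itself can converge to a nonstationary point under its five assumptions.

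**Keywords:** barrier method; trust region; affine scaling; single-loop method; global convergence; bilevel programming

**Mathematics Subject Classification:** 65K05, 90C26, 90C30, 90C51

## 1. Introduction

In a nonlinear bilevel programming (NBLP) problem, a leader selects $t$ and a follower answers with an optimal $v$:

$$\min_{t\ge0,\,v}\ f_u(t,v)\quad \text{s.t.}\quad g_u(t,v)\le0,\qquad v\in\operatorname*{argmin}_{v'\ge0}\{f_l(t,v'):g_l(t,v')\le0\}.\tag{1.1}$$

El-Sobky, Ashry and Abo-Elnaga [10] replace the follower by smoothed KKT conditions and solve the resulting problem by an active-set barrier trust-region (ACBTR) algorithm. Classical barrier methods reduce the barrier parameter only after the current barrier problem has been solved approximately, see [4, 6, 11]. ACBTR has no such test: it takes one accepted step and then sets $s_{k+1}=s_k/10$. Global convergence is asserted in [10, Theorem 3.3], and quadratic convergence is listed there under future work.

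In this paper, we ask how fast a barrier parameter can decrease when it is prescribed in this way. We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge0,\tag{1.2}$$

where $x\in\Re^n$ and the equations may be absent. The reformulation in [10] has this form when $f_l$ is quadratic and there are no constraints $g_u$, $g_l$.

The closest results concern the single-loop interior-point methods of Curtis, Kungurtsev, Robinson and Wang [8] and Curtis, Jiang and Wang [7]. Their deterministic guarantees cover $s_k=s_1k^{-a}$ with $0<a\le1$, so the sequences are not summable. Their algorithms differ from ours and also treat stochastic gradients and, in [7], nonlinear constraints. We know of no necessary and sufficient condition in this literature.

Without the barrier one obtains the affine-scaling trust-region methods that descend from Dikin [9]. Their KKT guarantees use additional hypotheses, such as convexity, concavity or isolated stationary points, see [3, 13]. Failures of other interior methods are given in [12, 14]. Slow escape of mirror descent from non-KKT boundary points is studied in [5], and a smooth counterexample for follow-the-regularized-leader is given in [2].

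The damping rule of ACBTR can stall the iteration, as Section 4 shows. We therefore replace it by the scaled constraint $\|X_k^{-1}d\|_q\le\tau$, where $X_k=\operatorname{diag}(x_k)$, in the spirit of [3, 4, 9]. We solve the subproblems exactly and keep the Hessian approximations bounded and uniformly positive definite. For $s>0$, define

$$T(s)=\begin{cases}s^{-1/(q+1)},&1<q<\infty,\\ \ln(2+1/s),&q=\infty.\end{cases}\tag{1.3}$$

Our main result, Theorem 3.3, says that all bounded runs on primal nondegenerate $C^2$ problems have a KKT accumulation point if and only if

$$\sum_{k=0}^\infty T(s_k)^{-2}=\infty.\tag{1.4}$$

For $q=2$ this reads $\sum s_k^{2/3}=\infty$. Thus the summable sequence $(k+1)^{-3/2}$ is admissible, and no faster power is. A geometric sequence fails for every $q$, even with a $C^\infty$ objective. It follows that no admissible sequence allows even linear convergence to a boundary point.

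The exponent has the following origin. Suppose that a variable of size $s$ has a negative partial derivative and yet stays near its bound for $N$ steps. One possibility is that the other variables move far enough to change the derivative, which lowers the merit function by order $1/N$. The other is that they use up the scaled trust region, which lowers it by order $sN^q$. The two amounts agree at $N=T(s)$. Most of our work lies in building one function that sustains this balance forever.

Section 2 describes the algorithm. Section 3 proves both directions of the main theorem. Section 4 gives the example for ACBTR, and Section 5 contains concluding remarks.

**Notations:** The norm $\|\cdot\|$ is Euclidean, $x^{(i)}$ is a component of $x$, and $e$ is the vector of ones. We write $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$. The positive constants $c$ and $C$ do not depend on the iteration and may change from line to line.

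## 2. A barrier method with a scaled trust-region strategy

### 2.1. The barrier model

A *schedule* is a nonincreasing sequence $s_k\in(0,1]$ that tends to zero. The merit function at iteration $k$ is

$$\phi_k(x)=f(x)-s_k\sum_{i=1}^n\ln x^{(i)}.\tag{2.1}$$

Given a symmetric positive definite matrix $H_k$ and a multiplier estimate $y_k\ge0$, we use the model Hessian

$$B_k=H_k+X_k^{-1}\operatorname{diag}(\omega_k)X_k^{-1},\qquad s_k\le\omega_k^{(i)}\le s_k+x_k^{(i)}y_k^{(i)}.\tag{2.2}$$

The lower end gives the primal barrier term $s_kX_k^{-2}$. The upper end adds the term $X_k^{-1}Y_k$ of [10, (2.10)]. A *weight rule* is any way of selecting $\omega_k$ in this range as a function of $x_0,\dots,x_k$.

### 2.2. Trust-region strategy

Fix $1<q\le\infty$, $0<\tau\le\frac12$, $0<\gamma\le\frac14$, $0<\alpha<1$ and $0<\delta_{min}\le\delta_{max}$.

- **To compute the trial step**

The trial step is the unique solution of

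$$\begin{array}{ll}\text{minimize}& m_k(d)=\nabla\phi_k(x_k)^Td+\frac12d^TB_kd\\ \text{subject to}& Ad=0,\quad\|d\|\le\delta,\quad\|X_k^{-1}d\|_q\le\tau.\end{array}\tag{2.3}$$

We call $r=X_k^{-1}d$ the relative step. We put $Pred=-m_k(d)$ and $Ared=\phi_k(x_k)-\phi_k(x_k+d)$. A subscript $k$ on these quantities refers to the accepted step.

- **To update the multiplier estimate**

We use [10, (2.33)], truncated at zero:

$$y_0=s_0X_0^{-1}e,\qquad y_{k+1}=\max\{0,\ s_kX_k^{-1}e-Y_kr_k\}.\tag{2.4}$$

**Algorithm 2.1.** *(Scaled barrier trust-region algorithm)*

**Step 0.** Choose $x_0>0$ with $Ax_0=b$, and set $k=0$.

**Step 1.** Choose $H_k$, form $B_k$, and choose $\delta\in[\delta_{min},\delta_{max}]$.

**Step 2.** Compute $d$ from (2.3).

**Step 3.** If $Ared<\gamma\,Pred$, set $\delta=\alpha\|d\|$ and return to Step 2.

**Step 4.** Set $d_k=d$ and $x_{k+1}=x_k+d_k$. Apply (2.4), increase $k$ by one, and go to Step 1.

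Subproblem (2.3) is convex, and $d=0$ satisfies its inequalities strictly. Hence a feasible $d$ solves it exactly when there are multipliers $\Lambda$, $\lambda$ and $\eta$ such that

$$s_k-x_k^{(i)}g^{(i)}=\omega_k^{(i)}r^{(i)}+\eta^{(i)}\ \text{ for all } i,\qquad g=\nabla f(x_k)+(H_k+\lambda I)d+A^T\Lambda.\tag{2.5}$$

Here $\lambda\ge0$ vanishes unless $\|d\|=\delta$, and

$$\begin{array}{ll}q<\infty:&\eta^{(i)}=\nu|r^{(i)}|^{q-1}\operatorname{sgn}r^{(i)},\quad\nu\ge0,\quad\nu=0\text{ unless }\|r\|_q=\tau,\\ q=\infty:&\eta^{(i)}r^{(i)}\ge0,\quad\eta^{(i)}=0\text{ unless }|r^{(i)}|=\tau.\end{array}\tag{2.6}$$

Multiplying (2.5) by $r^{(i)}$ and summing gives

$$Pred=\tfrac12d^TH_kd+\tfrac12\sum_i\omega_k^{(i)}(r^{(i)})^2+\lambda\|d\|^2+\eta^Tr.\tag{2.7}$$

The last term equals $\nu\tau^q$ for $q<\infty$ and $\tau\|\eta\|_1$ for $q=\infty$.

## 3. Global convergence analysis

- **Assumptions**

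$[S_1]$. The function $f$ belongs to $C^2(\Re^n)$, and the iterates are bounded.

$[S_2]$. The eigenvalues of the matrices $H_k$ lie in a compact subset of $(0,\infty)$.

$[S_3]$. The matrix $AX^2A^T$ is nonsingular at every feasible point.

Assumption $S_3$ is primal nondegeneracy. It is void when there are only bounds. Strict complementarity is not assumed.

**Definition 3.1.** *Fix the parameters of Algorithm 2.1 and a weight rule. A schedule is safe if every run that satisfies $S_1$–$S_3$, on any problem (1.2), has an accumulation point that is a KKT point.*

Under $S_1$, all iterates and trial points lie in a set $\mathcal C=\{x:Ax=b,\ 0\le x\le Re\}$. Define the reduced gradient

$$G(x)=\nabla f(x)+A^T\Lambda(x),\qquad\Lambda(x)=-(AX^2A^T)^{-1}AX^2\nabla f(x),$$

with $G=\nabla f$ when there are only bounds. Let $L>0$ be a Lipschitz constant for both $\nabla f$ and $G$ on $\mathcal C$. A feasible point with $XG(x)=0$ and $G(x)\ge0$ is a KKT point.

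### 3.1. Basic lemmas

**Lemma 3.1.** *Define $\hat s_0=3s_0$ and $\hat s_{k+1}=\frac94s_k+\frac14\hat s_k$. Then $\hat s_k$ is nonincreasing and*

$$\hat s_{2k}\le6\max\{s_k,4^{-k}\}.\tag{3.1}$$

*Along any sequence of positive points with $\|r_k\|_\infty\le\frac12$, the rules (2.2) and (2.4) give $s_k\le\omega_k^{(i)}\le\hat s_k$.*

*Proof.* Induction gives $\hat s_k\ge3s_k$, and hence $\hat s_{k+1}\le\hat s_k$. Applying the recursion from $k$ to $2k$ gives $\hat s_{2k}\le3s_k+4^{-k}\hat s_k$, which proves (3.1).

For each component,

$$x_{k+1}y_{k+1}\le(1+r_k)\big(s_k+\max\{0,-r_k\}x_ky_k\big)\le\tfrac32s_k+\tfrac14x_ky_k.$$

Therefore $x_ky_k\le\frac23\hat s_k$ by induction, and $\omega_k\le s_k+\frac23\hat s_k\le\hat s_k$. ∎

**Lemma 3.2.** *Under $S_1$–$S_3$, every iteration accepts a step after finitely many trials, the multipliers $\lambda_k$ are bounded, and $\sum Pred_k<\infty$.*

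*Proof.* For $|r|\le\frac12$ we have $r-\ln(1+r)\le\frac12r^2+\frac13r^2$. Since $\omega_k^{(i)}\ge s_k$, Eq (2.7) gives

$$Pred-Ared\le\tfrac L2\|d\|^2+\tfrac13s_k\|r\|^2\le\tfrac L2\|d\|^2+\tfrac23Pred.$$

The zero step is accepted, and $\gamma\le\frac14$. Hence a rejected step satisfies

$$0<Pred<6L\|d\|^2.\tag{3.2}$$

Mark the next trial by primes. The vector $\alpha d$ is feasible for its subproblem, so convexity gives $\alpha\,Pred\le Pred'\le Pred$. Also $\|d'\|\le\alpha\|d\|$. The quotient $Pred/\|d\|^2$ thus grows at least by the factor $1/\alpha$ at each rejection, and (3.2) must eventually fail.

After a rejection we have $\lambda'\alpha^2\|d\|^2\le Pred'<6L\|d\|^2$, so $\lambda'\le6L/\alpha^2$. At a first trial we have $\lambda\delta_{min}^2\le Pred\le\|\nabla f(x_k)\|\delta_{max}+n$. Thus $\lambda_k$ is bounded.

Finally, consider the shifted barrier value $V_k=f(x_k)+s_k\sum_i\ln(R/x_k^{(i)})$, as in [8]. It is bounded below, and $s_{k+1}\le s_k$ gives $V_{k+1}\le V_k-\gamma\,Pred_k$. ∎

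**Lemma 3.3.** *Under $S_1$–$S_3$, the vectors $g_k$ in (2.5) satisfy $g_k-G(x_k)\to0$. Moreover, $X_kG(x_k)\to0$ and*

$$x_k^{(i)}\ge cs_k,\qquad\omega_k^{(i)}\le Cx_k^{(i)}.\tag{3.3}$$

*Proof.* Lemma 3.2 and (2.7) give $d_k\to0$ and $\eta_k\to0$. Lemma 3.1 gives $\omega_k\to0$. By (2.5), $X_kg_k\to0$ and

$$g_k-G(x_k)=A^T(\Lambda_k-\Lambda(x_k))+o(1).$$

Multiply by $AX_k^2$ and use $AX^2G(x)=0$. Since $(AX^2A^T)^{-1}$ is bounded on $\mathcal C$, we obtain $\Lambda_k-\Lambda(x_k)\to0$. Both limits follow, and $g_k$ is bounded.

If $r_k^{(i)}<0$, the right side of (2.5) is negative. Then $x_k^{(i)}\ge s_k/C$, and so $x_{k+1}^{(i)}\ge s_{k+1}/(2C)$. If $r_k^{(i)}\ge0$, the quotient $x_k^{(i)}/s_k$ does not decrease at this step. This proves the first bound in (3.3). Now (2.4) gives $y_{k+1}^{(i)}\le C+\frac12y_k^{(i)}$. Hence $y_k$ is bounded, and (2.2) gives the second bound. ∎

### 3.2. Convergence when the series diverges

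The next lemma holds for every schedule. It limits how often the reduced gradient can have a negative component.

**Lemma 3.4.** *Under $S_1$–$S_3$, let $\varepsilon>0$ and $\mathcal K_\varepsilon=\{k:\min_iG^{(i)}(x_k)\le-3\varepsilon\}$. Then*

$$\sum_{k\in\mathcal K_\varepsilon}T(s_k)^{-2}<\infty.$$

*Proof.* Constants in this proof may depend on $\varepsilon$. Take a large $k\in\mathcal K_\varepsilon$ and an index $i$ with $G^{(i)}(x_k)\le-3\varepsilon$. Put $T=T(s_k)$, $N=\lceil C_0T\rceil$ and $\mathcal I=\{k,\dots,k+N-1\}$, where $C_0$ is fixed below. We claim that

$$\sum_{j\in\mathcal I}Pred_j\ge c/T.\tag{3.4}$$

Suppose first that $\sum_{j\in\mathcal I}\|d_j\|\ge\varepsilon/L$. Then (2.7), $S_2$ and the Cauchy-Schwarz inequality give $\sum_{\mathcal I}Pred_j\ge c/N$, as required.

Suppose next that $\sum_{j\in\mathcal I}\|d_j\|<\varepsilon/L$. For $j\in\mathcal I$ we then have $G^{(i)}(x_j)\le-2\varepsilon$, and so $g_j^{(i)}\le-\varepsilon$ by Lemma 3.3. Omitting the superscript $i$, we obtain from (2.5)

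$$\omega_jr_j+\eta_j\ge\varepsilon x_j.$$

In particular, $r_j>0$ throughout $\mathcal I$. By (3.3), we can fix $c_0\in(0,\tau)$ with $c_0\omega_j\le\varepsilon x_j/2$.

The component increases from at least $cs_k$ to at most $R$. Hence at most $C\ln(2+1/s_k)$ indices in $\mathcal I$ have $r_j>c_0$, where $C$ does not depend on $C_0$. Fix $C_0$ so that this number is at most $N/2$. The set $\mathcal J$ of the remaining indices satisfies $|\mathcal J|\ge N/2$ and

$$\eta_j\ge\varepsilon x_j/2,\qquad j\in\mathcal J.$$

For $q=\infty$ this contradicts (2.6), so only the first case occurs. For $q<\infty$, put $\beta=1/(q-1)$. Then (2.6) gives

$$\nu_j^{-\beta}\le Cr_jx_j^{-\beta}\le C\big(x_j^{-\beta}-x_{j+1}^{-\beta}\big),\qquad j\in\mathcal J.$$

The differences on the right are positive on all of $\mathcal I$. Summing them gives $\sum_{\mathcal J}\nu_j^{-\beta}\le Cs_k^{-\beta}$. By Jensen's inequality,

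$$\sum_{j\in\mathcal J}\nu_j\ge|\mathcal J|^q\Big(\sum_{j\in\mathcal J}\nu_j^{-\beta}\Big)^{-1/\beta}\ge cs_kT^q=c/T.$$

Since $Pred_j\ge\tau^q\nu_j$, this proves (3.4).

The schedule is nonincreasing, so

$$\sum_{j\in\mathcal I}T(s_j)^{-2}\le N/T^2\le C\sum_{j\in\mathcal I}Pred_j.$$

Cover the large elements of $\mathcal K_\varepsilon$ by disjoint blocks of this form, each starting at the first element not yet covered. Lemma 3.2 completes the proof. ∎

**Theorem 3.1.** *Under $S_1$–$S_3$, if (1.4) holds, then some accumulation point of $\{x_k\}$ is a KKT point of (1.2).*

*Proof.* By Lemma 3.4, for each $\varepsilon>0$ infinitely many indices lie outside $\mathcal K_\varepsilon$. Hence some subsequence converges to a feasible point $x_*$ with $G(x_*)\ge0$. Lemma 3.3 gives $X_*G(x_*)=0$. ∎

### 3.3. Failure when the series converges

Throughout this subsection we assume that $\sum T(s_k)^{-2}<\infty$. We speak of the *geometric case* when $s_k=O(\varrho^k)$ for some $\varrho\in(0,1)$.

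The example has three groups of variables. A vector $z\in\Re^{10}$ winds forever towards a circle, as in the spiral examples for descent methods [1]. A vector $w\in\Re^3$ tends to zero, although one of its partial derivatives is always negative. For $q<\infty$, a further variable $\xi$ oscillates near zero and occupies almost all of the scaled trust region.

We first choose the angular steps $u_k$ and the numbers $\nu_k$. For $q<\infty$, the latter will be the multipliers in (2.6).

**Lemma 3.5.** *There is a positive smooth function $u$ on $[0,\infty)$ with*

$$\int_0^\infty u\,d\theta<\infty,\qquad\Big|\frac{d^lu}{d\theta^l}\Big|\le C_lu\quad(l\ge1),\tag{3.5}$$

*and there are sequences $\theta_k\to\infty$ and $\nu_k>0$, defined for $k\ge3$, with the following properties. Here $u_k=u(\theta_k)$.*

*a) $\theta_{k+1}=\theta_k+u_k$, $u_k\to0$, $u_{k+1}/u_k=1+o(u_k)$ and $\nu_k=o(u_k^2)$.*

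*b) If $q<\infty$, then $\nu_{k+1}/\nu_k=1+o(u_k)$ and $\hat s_k=o(\nu_ku_k^{q-1})$.*

*c) If $q=\infty$, then $\nu_k=\exp(-1/u_k)$ and $u_k\ln(1/\hat s_k)\to\infty$.*

*d) In the geometric case, $u(\theta)=O(\theta^{-p})$ and $\nu_k=o(u_k^p)$ for every $p$.*

*Proof.* By Lemma 3.1, the sequence $b_k=1/T(\hat s_k)$ is nonincreasing and square summable. Choose a positive nondecreasing sequence $M_j\to\infty$ such that $c_j=M_j(b_j^2+j^{-2})$ is summable. Define the decreasing function

$$U(\kappa)=\Big(\sum_{j\ge1}\frac{jc_j}{(j+\kappa)^2}\Big)^{1/2},\qquad\kappa\ge3.$$

The terms with $k/2\le j\le k$ give $U(k)^2\ge\frac1{16}M_{\lceil k/2\rceil}(b_k^2+k^{-2})$. Together with termwise integration and differentiation of $U^2$, this shows that

$$\int_3^\infty U^2d\kappa<\infty,\qquad\Big|\frac{d^lU}{d\kappa^l}\Big|\le C_l\kappa^{-l}U,\qquad\kappa U(\kappa)\to\infty,\qquad U(k)/b_k\to\infty.\tag{3.6}$$

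In the geometric case, $\hat s_k$ decays geometrically and $b_k=O(1/k)$. We then take $U(\kappa)=(\ln\kappa)/\kappa$ instead, which also satisfies (3.6).

Put

$$\theta(\kappa)=\int_3^\kappa U,\qquad\theta_k=\theta(k),\qquad u(\theta(\kappa))=\int_\kappa^{\kappa+1}U.$$

As a function of $\kappa$, $u$ is comparable to $U$ and obeys the same derivative bounds. Since $d/d\theta=U^{-1}d/d\kappa$, its $l$-th derivative in $\theta$ is $O(U(\kappa U)^{-l})$. Also $\int u\,d\theta\le C\int U^2d\kappa$. This proves (3.5). Moreover, $u_k\to0$ and $u_{k+1}/u_k=1+O(1/k)$, where $1/k=o(u_k)$.

For $q=\infty$, define $\nu_k$ as in c). The limit in c) follows from $u_k/b_k\to\infty$.

For $q<\infty$, we have $\hat s_k/u_k^{q+1}=(b_k/u_k)^{q+1}\to0$. Take a nonincreasing null sequence that majorizes the square root of this quotient, and let $\epsilon_k$ be its Cesàro means. Then

$$\epsilon_k\to0,\qquad\epsilon_{k+1}/\epsilon_k=1+O(1/k),\qquad\hat s_k\le\epsilon_k^2u_k^{q+1}.$$

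Hence $\nu_k=\epsilon_ku_k^2$ satisfies a) and b).

In the geometric case with $q<\infty$, take $\nu_k=\exp(-(\ln k)^{3/2})$ instead. Its successive ratios are $1+O(\sqrt{\ln k}/k)=1+o(u_k)$, so a) and b) still hold. For every $q$, part d) follows from these formulas and $\theta(\kappa)=\frac12\ln^2\kappa+O(1)$. ∎

Next we need a smooth function whose gradient steps rotate at this speed. We use Whitney's extension theorem [15] in the following form. Let functions $F_\iota$ be given on a compact set, for all multi-indices $|\iota|\le p$, and suppose that

$$F_\iota(z')-\sum_{|\iota'|\le p-|\iota|}F_{\iota+\iota'}(z)\frac{(z'-z)^{\iota'}}{\iota'!}=o\big(\|z'-z\|^{p-|\iota|}\big)\tag{3.7}$$

uniformly as $\|z'-z\|\to0$. Then some $C^p$ function on the whole space has these derivatives on the set. If the data are given for all $\iota$ and (3.7) holds for every $p$, the function can be taken $C^\infty$.

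Different turns of the trajectory carry different function values, so they must be kept apart. We separate them by a Cantor set, an idea that goes back to [16].

**Lemma 3.6.** *There are $F\in C^2(\Re^{10})$ and points $z_k\in[1,3]^{10}$, with first two components $2+\cos\theta_k$ and $2+\sin\theta_k$, such that for all large $j\ne k$,*

$$\nabla F(z_k)=z_k-z_{k+1},\qquad F(z_k)-F(z_{k+1})=\|z_{k+1}-z_k\|^2+O(u_k^3),\tag{3.8}$$

$$\|z_{k+1}-z_k\|\le Cu_k,\qquad\|z_j-z_k\|\ge c_*u_k,\tag{3.9}$$

*where $c_*>0$ is a constant. In the geometric case, $F$ can be taken $C^\infty$.*

*Proof.* All angles and indices in this proof are large.

*The curve.* Put $I_j=\int_{2\pi j}^\infty u\,d\theta\in(0,1)$ and fix a binary expansion $I_j=\sum_{m\ge1}\epsilon_{j,m}2^{-m}$. Define $P_j\in[0,1]^4$ by

$$P_j^{(l)}=\sum_{m\ge1}2\epsilon_{j,4(m-1)+l}\,3^{-m},\qquad l=1,\dots,4.$$

Then $P_j\ne0$ and $P_j\to0$. If two expansions first differ in the $m$-th group of four digits, then $|I_i-I_j|\le16^{1-m}$ and $\|P_i-P_j\|\ge3^{-m}$. Hence

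$$|I_i-I_j|\le C\|P_i-P_j\|^\sigma\tag{3.10}$$

with $\sigma=\log_316>2$.

In the geometric case take $P_j=(1/j,0,0,0)$ instead. For $i<j$ we have $\|P_i-P_j\|\ge1/(2i^2)$, while $I_i$ decays faster than every power of $i$. So (3.10) then holds for every $\sigma>2$, with $C$ depending on $\sigma$.

Let $P(\theta)=P_j$ for $|\theta-2\pi j|\le3\pi/4$. On the intervening intervals, pass from $P_j$ to $P_{j+1}$ by convex combinations with one fixed smooth transition function. The curve

$$\Gamma(\theta)=2e+\big(\cos\theta,\ \sin\theta,\ P(\theta),\ P(\theta+\pi)\big)$$

has bounded derivatives of every order. We claim that

$$u(\theta)+u(\theta')+\Big|\int_\theta^{\theta'}u\Big|\le C\|\Gamma(\theta)-\Gamma(\theta')\|^\sigma\qquad\text{if }|\theta-\theta'|\ge1.\tag{3.11}$$

If the angles differ by at least $\pi/4$ modulo $2\pi$, the left side is bounded and the norm is bounded away from zero. Otherwise $|\theta'-\theta-2\pi m|<\pi/4$ for some integer $m\ne0$. One of $\theta$ and $\theta+\pi$ is within $\pi/2$ of some $2\pi j$. The corresponding block of $\Gamma$ equals $P_j$ at $\theta$ and $P_{j+m}$ at $\theta'$. By (3.5), $u$ changes by a bounded factor on intervals of bounded length. The left side of (3.11) is therefore at most $C|I_j-I_{j+m}|$, and (3.10) proves the claim.

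Put $z_k=\Gamma(\theta_k)$. The upper bound in (3.9) holds because $\Gamma'$ is bounded. The lower bound follows from the first two components if $|\theta_j-\theta_k|\le1$, and from (3.11) otherwise.

*The function.* Define

$$D(\theta)=\Gamma(\theta+u(\theta))-\Gamma(\theta),\qquad E(\theta)=\int_\theta^\infty D^T\Gamma'.$$

Since $D=u\int_0^1\Gamma'(\theta+\kappa u)\,d\kappa$, the function $D$ and each of its derivatives are $O(u)$.

Let $\vartheta=\vartheta(z)$ be the branch, centered at $\theta$, of the polar angle of $(z^{(1)}-2,z^{(2)}-2)$. Put

$$Q_\theta(z)=E(\vartheta)-D(\vartheta)^T(z-\Gamma(\vartheta)).$$

Consider the part of $[1,3]^{10}$ where the polar radius is at least $\frac12$ and $|\vartheta-\theta|\le1$. There every derivative of $Q_\theta$ of positive order is $O(u(\theta))$. Since $E'=-D^T\Gamma'$, we also have

$$Q_\theta(\Gamma(\theta))=E(\theta),\qquad\nabla Q_\theta(\Gamma(\theta))=-D(\theta).$$

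The curve is injective. It misses its limit circle, because one of its two $P$-blocks always equals some $P_j\ne0$. The curve and the circle together form a compact set. On this set, prescribe the value and derivatives of $Q_\theta$ at $\Gamma(\theta)$, and zero data on the circle.

We check (3.7) for $z=\Gamma(\theta)$, $z'=\Gamma(\theta')$ and an integer $p<\sigma$. If $|\theta-\theta'|\le1$, both sets of data come from $Q_\theta$. Taylor's theorem then bounds the left side by $C\|z'-z\|^{p+1-|\iota|}$. If $|\theta-\theta'|\ge1$, its absolute value is at most

$$|E(\theta)-E(\theta')|+C(u(\theta)+u(\theta'))\le C\|z'-z\|^\sigma.$$

Letting one angle tend to infinity along a residue class modulo $2\pi$ extends this bound to points of the circle. Whitney's theorem now gives $F$ with the stated smoothness.

The first identity in (3.8) holds by construction. The second follows by integrating $D^T\Gamma'$ over $[\theta_k,\theta_{k+1}]$, where $D=z_{k+1}-z_k+O(u_k^2)$. ∎

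The partial derivatives with respect to $w$ will be the affine functions

$$a_i(z)=\tfrac14+(z^{(1)}-2)\cos\tfrac{2\pi i}3+(z^{(2)}-2)\sin\tfrac{2\pi i}3,\qquad i=1,2,3.$$

They satisfy

$$a_i(z_k)=\tfrac14+\cos\big(\theta_k-\tfrac{2\pi i}3\big),\qquad\min_ia_i(z_k)\le-\tfrac14.\tag{3.12}$$

Fix $i$ and write $a=a_i(z_k)$. Consider the scalar recursion $w_{k+1}=(1+r_k)w_k$, where $r_k$ is determined by

$$\begin{array}{ll}q<\infty:&(w_k^2+\omega_k)r_k+\nu_k|r_k|^{q-1}\operatorname{sgn}r_k=s_k-w_ka,\\ q=\infty:&r_k\text{ is the projection of }(s_k-w_ka)/(w_k^2+\omega_k)\text{ onto }[-\tau,\tau].\end{array}\tag{3.13}$$

The next lemma shows that this variable can stay trapped near zero.

**Lemma 3.7.** *For every sufficiently large $K$ there is $w_K>0$ with the following property. However the numbers $\omega_k\in[0,\hat s_k]$ are chosen, $0<w_k\le\nu_k$ for all $k\ge K$. If $q<\infty$, then also $|r_k|\le2^\beta u_k$, where $\beta=1/(q-1)$.*

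*Proof.* Put

$$\zeta_k=u_k(\nu_k/w_k)^\beta\quad(q<\infty),\qquad\zeta_k=u_k\ln(1/w_k)\quad(q=\infty).$$

We will keep $\zeta_k\ge1$, which implies $w_k\le\nu_k$. For $q<\infty$ it means $w_k\le\nu_ku_k^{q-1}$. Then (3.13) gives $\nu_k|r_k|^{q-1}\le\hat s_k+\frac54w_k\le2\nu_ku_k^{q-1}$, which is the stated bound on $r_k$. For every $q$, Lemma 3.5 now yields

$$\zeta_{k+1}\ge(1-Cu_k)\zeta_k\qquad\text{if }\zeta_k\ge1.\tag{3.14}$$

Write $\bar\theta_k=\theta_k-2\pi i/3$. We find a continuous $2\pi$-periodic function $\psi$ with positive mean such that, for each fixed $M$,

$$\zeta_{k+1}\ge\zeta_k+u_k\big(\psi(\bar\theta_k)-o(1)\big)\qquad\text{if }1\le\zeta_k\le M.\tag{3.15}$$

In this range, Lemma 3.5 gives $\hat s_k=o(w_k)$. This estimate, and those below, are uniform in $\zeta_k$ and $\omega_k$.

For $q<\infty$, put $J(a)=|a|^\beta\operatorname{sgn}a$. Eq (3.13) gives $r_k=-(u_k/\zeta_k)(J(a)+o(1))$. Hence

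$$\zeta_{k+1}=\zeta_k(1+r_k)^{-\beta}(1+o(u_k))=\zeta_k+u_k(\beta J(a)+o(1)).$$

Take $\psi(\theta)=\beta J(\frac14+\cos\theta)$. Its mean is positive because $J$ is odd and strictly increasing.

For $q=\infty$, we have $\zeta_{k+1}=\zeta_k-u_k\ln(1+r_k)+o(u_k)$. Here $r_k\le\tau$ always, and $r_k=-\tau$ when $a\ge\frac18$ and $k$ is large. Let $\psi$ equal $-\ln(1-\tau)$ where $\cos\theta\ge0$ and $-\ln(1+\tau)$ where $\cos\theta\le-\frac18$, with intermediate values elsewhere. Its mean is at least $-\frac12\ln(1-\tau^2)>0$. This proves (3.15).

Let $\bar\psi$ be the mean of $\psi$, and let $\Psi$ be a periodic primitive of $\psi-\bar\psi$. Put $B=\max|\Psi|$ and $M=2B+3$, and choose $w_K$ so that $\zeta_K=M$. We prove by induction that

$$\zeta_k-\Psi(\bar\theta_k)\ge B+1,$$

which implies $\zeta_k\ge1$. If $\zeta_k\le M$, then by (3.15) the left side increases by at least $u_k(\bar\psi-o(1))>0$. If $\zeta_k>M$, then (3.14) gives $\zeta_{k+1}\ge2B+1$. The inequality is preserved in both cases. ∎

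**Theorem 3.2.** *Fix the parameters of Algorithm 2.1, a weight rule, and a schedule for which (1.4) fails. There are $n\le14$, a compactly supported $f\in C^2(\Re^n)$ and a point $x_0>0$ with the following properties. When the algorithm is applied to $\min\{f(x):x\ge0\}$ with $H_k=I$, it accepts every first trial step, its iterates are bounded, and*

$$\min_i\frac{\partial f}{\partial x^{(i)}}(x_k)\le-\frac14\qquad\text{for all large }k.\tag{3.16}$$

*Consequently, no accumulation point is a KKT point. In the geometric case, $f$ can be taken $C^\infty$.*

*Proof.* Let $x=(z,w,\xi)\in\Re^{10}\times\Re^3\times\Re$. The variable $\xi$ is omitted when $q=\infty$. We fix a large $K$, and the constants in the estimates for $k\ge K$ do not depend on it. By Lemma 3.5, we may assume $\hat s_k\le\nu_k$ for $k\ge K$.

*The sequence.* Take $z_K$ from Lemma 3.6, the three components of $w_K$ from Lemma 3.7, and $\xi_K=\sqrt{\nu_K}$. Choose distinct positive points $x_0,\dots,x_{K-1}$, different from $x_K$ and within $c_*u_K/2$ of it. Take them so close to $x_K$ that the first $K$ steps satisfy $\|d_k\|<\delta_{min}$ and $\|r_k\|_q<\tau$. Put $\eta_k=0$ for $k<K$.

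For $k\ge K$ we proceed recursively. The points already chosen determine $\omega_k$, and Lemma 3.1 bounds its components by $\hat s_k$. Take $z_{k+1}$ from Lemma 3.6 and $w_{k+1}$ from (3.13).

If $q<\infty$, these 13 relative steps are $O(u_k)$. Choose the relative step of $\xi$ so that $\|r_k\|_q=\tau$. Its absolute value then lies in $[\tau/2,\tau]$. Give it the negative sign if $\xi_k>\sqrt{\nu_k}$ and the positive sign otherwise. Since $\nu_{k+1}/\nu_k\to1$, induction gives

$$\tfrac14\sqrt{\nu_k}\le\xi_k\le2\sqrt{\nu_k}.\tag{3.17}$$

Define $\eta_k$ by (2.6) with $\nu=\nu_k$.

If $q=\infty$, let the $z$-components of $\eta_k$ vanish. For each component of $w$, put $\eta_k=s_k-w_ka-(w_k^2+\omega_k)r_k$ in the notation of (3.13). This choice satisfies (2.6).

In both cases, for $k\ge K$ we have $\eta_k=O(\nu_k)$, $\|r_k\|_q\le\tau$ and $\|d_k\|\le Cu_k<\delta_{min}$.

*The objective.* For all $k\ge0$, define

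$$\bar g_k^{(i)}=-d_k^{(i)}+\frac{s_k-\omega_k^{(i)}r_k^{(i)}-\eta_k^{(i)}}{x_k^{(i)}}.$$

If $\nabla f(x_k)=\bar g_k$, then (2.5) holds with $H_k=I$ and $\lambda=0$. In that case $d_k$ solves (2.3) for every $\delta\ge\delta_{min}$.

Start from

$$f_0(x)=F(z)+\sum_{i=1}^3w^{(i)}a_i(z),\qquad\Delta_k=\bar g_k-\nabla f_0(x_k)\quad(k\ge K).$$

The $w$-components of $\Delta_k$ vanish by construction. Its $z$-components are $O(\nu_k)$ by (3.8) and Lemma 3.7. Its $\xi$-component is $O(\sqrt{\nu_k})$ by (3.17).

Let $\chi$ be smooth, supported in the unit ball, and equal to one near the origin. Put

$$f(x)=f_0(x)+\sum_{k\ge K}\Delta_k^T(x-x_k)\,\chi\Big(\frac{3(x-x_k)}{c_*u_k}\Big).\tag{3.18}$$

By (3.9), the terms have disjoint supports. The $C^p$ norm of the $k$-th term is $O(\sqrt{\nu_k}\,u_k^{1-p})$. By Lemma 3.5, this tends to zero for $p=2$, and for every $p$ in the geometric case. The series therefore converges in the corresponding norms. For $k\ge K$ we have $f(x_k)=f_0(x_k)$ and $\nabla f(x_k)=\bar g_k$.

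*Acceptance.* For $k\ge K$, Eqs (3.8) and (2.7) give

$$Ared_k=\|z_{k+1}-z_k\|^2+O(u_k^3+\nu_k),\qquad Pred_k=\tfrac12\|z_{k+1}-z_k\|^2+O(\nu_k).$$

Since $\|z_{k+1}-z_k\|\ge c_*u_k$ and $\nu_k=o(u_k^2)$, all these steps are accepted when $K$ is large.

Each of $x_0,\dots,x_{K-1}$ has a neighborhood that contains no other point of the sequence. By adding smooth functions supported in these neighborhoods, we can prescribe the value and gradient of $f$ at these points. Set the gradients equal to $\bar g_k$. Then choose the values, from $k=K-1$ down to $0$, so that $Ared_k=Pred_k$. Finally, multiply $f$ by a smooth compactly supported function that equals one near the closure of the sequence.

The algorithm now generates exactly $\{x_k\}$, and (3.12) gives (3.16). By continuity, $\nabla f$ has a negative component at every accumulation point. ∎

**Remark 3.1.** The construction also works with $s_k=\omega_k^{(i)}=0$, if we put $\hat s_k=4^{-k}$ and use the geometric case. Thus the affine-scaling trust-region method with $H_k=I$ and fixed scaled radius $\tau\le\frac12$ can have no KKT accumulation point on a bound-constrained $C^\infty$ problem.

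### 3.4. Main theorem

**Theorem 3.3.** *For every choice of the parameters of Algorithm 2.1 and of the weight rule, a schedule is safe if and only if*

$$\sum_ks_k^{2/(q+1)}=\infty\quad(1<q<\infty),\qquad\sum_k\frac1{\ln^2(2+1/s_k)}=\infty\quad(q=\infty).$$

*Proof.* Sufficiency is Theorem 3.1. The run in Theorem 3.2 satisfies $S_1$–$S_3$, which proves necessity. ∎

For example, let $a>0$. For $q<\infty$, the schedule $(k+1)^{-a}$ is safe exactly when $a\le(q+1)/2$. For $q=\infty$, the schedule $\exp(-k^a)$ is safe exactly when $a\le\frac12$.

The theorem also limits the rate of convergence.

**Corollary 3.1.** *Let the schedule be safe, and let a run satisfy $S_1$–$S_3$ and converge to a point $x_*$ with a zero component. Then $\sum_kT(\|x_k-x_*\|)^{-2}=\infty$. In particular, the convergence is not R-linear. For $q=2$, the error is not $O(k^{-a})$ for any $a>\frac32$.*

*Proof.* By (3.3), $\|x_k-x_*\|\ge cs_k$. Hence $T(\|x_k-x_*\|)\le CT(s_k)$, and Theorem 3.3 applies. ∎

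## 4. An example for the ACBTR algorithm

We now show why the damping rule was replaced. We consider Algorithm 2.4 of [10] with its conjugate gradient steps, its exact Hessian and its schedule $s_k=10^{-k-1}$. The stopping tests are switched off, as in its convergence analysis. The merit function is $+\infty$ on the boundary, and a step with $Pred>0$ is accepted exactly when $Ared\ge\gamma_1Pred$.

In [10], the barrier term of the gradient is written both as $-y_k$ and as $-s_kX_k^{-1}e$. The example covers either reading, and we denote the chosen term by $-\bar y_k$.

**Proposition 4.1.** *Let $\alpha_1=\frac12$, $0<\gamma_1<1$ and $\delta_{min}=\delta_0=\delta_{max}=\sqrt2$ in ACBTR. There are a problem (1.1) in three variables and a run that satisfy assumptions $A_1$–$A_5$ of [10], such that $\|Z_k^T\nabla_x\ell_k^s\|$ is a positive constant and the iterates converge to a nonstationary point. Hence [10, Theorem 3.3] does not hold as stated.*

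*Proof.* Let $t\in\Re^2$, $f_l=\frac12(v-1)^2$ and $g_u\equiv-1$, with no constraint $g_l$. The only equation of the reformulated problem is $v-1=0$. Let $Z_k$ consist of the first two coordinate vectors. We construct $f_u$ so that the iterates are

$$x_k=(2^{-k},\ 1+2^{-k},\ 1),\qquad\text{with }y_0=s_0X_0^{-1}e.$$

Along this sequence, the update [10, (2.33)] gives

$$y_k^{(1)}=\tfrac{13}{30}2^{-k}-\tfrac13 5^{-k},\qquad y_k^{(2)},\,y_k^{(3)}=O(10^{-k}).$$

In either reading, $\bar y_k^{(i)}=\beta_i2^{-k}+O(5^{-k})$ for $i=1,2$, with constants $\beta_i\ge0$. To the linear function with slope $\beta_i$, add disjoint bumps of height $O(5^{-k})$ and radius $2^{-k-2}$, centered at the points $2^{-k}$. This gives $\varphi_i\in C^1(\Re)$ with $\varphi_i(2^{-k})=\bar y_k^{(i)}$ and $\varphi_i(0)=0$. For large $M$, define

$$f_u(t,v)=M(t^{(1)}+t^{(2)})+\int_0^{t^{(1)}}\varphi_1+\int_0^{t^{(2)}-1}\varphi_2.$$

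At $x_k$ the normal step is zero and $Z_k^T\nabla_x\ell_k^s=M(1,1)^T$. The three terms of

$$\tilde H_k=\nabla^2f_u(x_k)+s_kX_k^{-2}+X_k^{-1}Y_k$$

are bounded independently of $k$ and $M$. For large $M$, the first conjugate gradient direction therefore reaches the trust-region boundary. The successive trial steps are $-2^{-j}(1,1,0)$, $j=0,1,\dots$

For $j\le k$, the damping rule [10, (2.23)] puts the trial point on $t^{(1)}=0$, and the step is rejected. For $j=k+1$ there is no damping. Both $Ared$ and $Pred$ then equal $M2^{-k}+O(2^{-k})$, with constants independent of $M$. For large $M$ this step is accepted, and it leads to $x_{k+1}$.

Assumptions $A_1$–$A_3$ hold on a bounded box containing all trial points. The multiplier of the equation is $y_k^{(3)}$, which gives $A_4$, and the bound on $\tilde H_k$ is $A_5$. At the limit $(0,1,1)$, the variable $t^{(2)}$ is positive and $\partial f_u/\partial t^{(2)}=M\ne0$. ∎

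## 5. Conclusions

For Algorithm 2.1 under $S_1$–$S_3$, one series decides whether a prescribed schedule guarantees a KKT accumulation point. The series depends on the norm of the scaled trust region, but not on the choice between the primal and primal-dual weights in (2.2). For the Dikin ellipsoid, the barrier parameter may decrease like $k^{-3/2}$ and like no faster power. Division by any fixed factor greater than one at every step is too fast. For this algorithm, global convergence together with a linear or quadratic rate at boundary solutions therefore cannot come from a schedule fixed in advance.

Our counterexamples use a particular starting point, and their objectives depend on the schedule and on the rules of the algorithm. The following questions remain open.

- Does the failure in Theorem 3.2 occur on an open set of starting points?
- What is the exact condition when the objective is required to be $C^\infty$?
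- What replaces (1.4) for nonlinear equality constraints, such as the smoothed complementarity equations of [10]?
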